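\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemmaA}{Lemma A}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{An Elementary Proof of the Convergence Rate of\\ Frequency Components PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Frequency components PCA separates a stationary multivariate time series into uncorrelated subseries by diagonalizing a sum of smoothed periodograms. The main theorem of \citet{sund} states that the column spaces of the blocks of the mixing matrix are recovered at the rate $(Th)^{-1/2}$, where $T$ is the series length and $h$ the bandwidth. We give a short proof that quotes neither spectral estimation theory nor a subspace perturbation theorem. The mean of the estimator has exactly the right block structure, so the rate comes from a variance alone. Parseval's identity bounds this variance, and a counting argument passes the bound to the eigenvectors. The rate is obtained in mean square, under weaker conditions on the covariances, kernel and bandwidth. The original proof tacitly uses a cumulant condition. We state a weaker one, and show by an example that the theorem is false without some such condition.
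\end{abstract}

\section{Introduction}

A multivariate time series is much easier to model and forecast if a change of coordinates splits it into small groups that are uncorrelated at all lags. \citet{cgy} find such coordinates from the eigenvectors of a matrix built out of lagged covariances. \citet{sund} uses instead a sum $\widehat S_X$ of kernel spectral estimates. The main result of that paper, its Theorem 2.1, is that the eigenvectors of $\widehat S_X$ can be grouped so as to estimate the latent subspaces with error $O_p((Th)^{-1/2})$.

The only proof we know of is the original one, which rests on two quoted results. Theorems 7.4.1--7.4.3 of \citet{brill}, whose variance part comes from the cumulant theory of discrete Fourier transforms, are used to bound the distance from $\widehat S_X$ to its population version $S_X$. Theorem 8.1.10 of \citet{gvl}, which goes back to \citet{stewart} and is proved by solving a quadratic matrix equation, then controls the invariant subspaces. The usual shortcut for the second step is the theorem of \citet{dk} in the form given by \citet{yws}. That form relies on the Weyl and Hoffman--Wielandt inequalities and is stated for consecutive eigenvalues, while the eigenvalues of the blocks here may interlace. Either route also needs a rate for the smoothing bias.

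We compare $\widehat S_X$ with its own mean. This has three advantages. a). No rate for the bias is needed, because the bias does not move the latent subspaces. This also closes a gap, since the original assumptions allow a bias of larger order than $(Th)^{-1/2}$. b). Covariances of periodograms are never computed, because $\widehat S_X$ is treated as a single quadratic form in the data. c). The eigenvectors are handled for all blocks at once, with no condition on the size of the perturbation. Besides the spectral theorem and the continuity of eigenvalues, we use only a Riemann sum, dominated convergence and Parseval's identity.

The ingredients have precedents. That a weighted sum of covariance matrices keeps the latent structure is the basis of second-order source separation. In particular, \citet{bachoc} center their local covariance matrices at the finite sample mean, for a fixed kernel and independent Gaussian fields. Our variance bound is the test of \citet{schur}, and \citet{yaskov} applies inequalities of the same kind to long-run variance estimation. Our Lemma A is a Davis--Kahan bound of the same shape as that of \citet{yws}. Its proof starts from the doubly stochastic matrix of \citet{hw}, but replaces the matching of eigenvalues by a count. Our contribution is to combine these ideas into a complete elementary proof.

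Section \ref{sec:method} recalls the estimator and states the theorem. Section \ref{sec:examples} gives two examples concerning the original statement and proof, and Section \ref{sec:conclusion} concludes. The whole proof is in the Appendix and does not depend on the examples.

\section{Methodology}\label{sec:method}

Let $X_t=AY_t$ be a zero mean second-order stationary series in $\mathbb R^p$, observed at $t=1,\dots,T$. The matrix $A=(A_1,\dots,A_m)$ is orthogonal, $A_i$ has $d_i$ columns, and the cross-spectra between different subseries $Y_{i,t}=A_i'X_t$ vanish. Write $\gamma(k)=E(X_{t+k}X_t')$ and $f_X(\omega)=(2\pi)^{-1}\sum_k\gamma(k)e^{-\mathrm ik\omega}$. By Fourier inversion, the model says that
\begin{equation}\label{eq:model}
A'\gamma(k)A \ \text{ is block diagonal, with block sizes } d_1,\dots,d_m, \text{ for every } k.
\end{equation}
Fix frequencies $\omega_1,\dots,\omega_F\in(0,\pi)$ and put
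\[
S_X=\sum_{l=1}^F \operatorname{Re} f_X(\omega_l),\qquad S_Y=A'S_XA=\diag(S_{Y,1},\dots,S_{Y,m}).
\]
Let $\lambda_j=2\pi j/T$, where $-\lfloor (T-1)/2\rfloor\le j\le\lfloor T/2\rfloor$, and let $K_h(\cdot)=h^{-1}K(\cdot/h)$. The periodogram and the estimator of \citet{sund} are
\begin{equation}\label{eq:estimator}
I_X(\lambda)=\frac1{2\pi T}\sum_{s,t=1}^T X_sX_t'\,e^{-\mathrm i(s-t)\lambda},\qquad
\widehat S_X=\sum_{l=1}^F\frac1T\sum_j K_h(\omega_l-\lambda_j)\operatorname{Re}I_X(\lambda_j).
\end{equation}
With this normalization $\widehat S_X$ estimates $S_X/(2\pi)$, which has the same eigenvectors as $S_X$. Let $\widehat L_X$ be any measurably chosen orthogonal matrix of eigenvectors of $\widehat S_X$. Throughout, $\|\cdot\|$ is the Frobenius norm.

\subsection{Theoretical properties}

Permute the columns of $\widehat L_X$ to form $\widehat A=(\widehat A_1,\dots,\widehat A_m)$, where $\widehat A_i$ has $d_i$ columns. The error is
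\[
M_T=\max_{1\le i\le m}M\big(\C(A_i),\C(\widehat A_i)\big),\qquad
M\big(\C(A_i),\C(\widehat A_i)\big)=\sqrt{1-\frac1{d_i}\tr\big(A_iA_i'\widehat A_i\widehat A_i'\big)},
\]
where $\C$ denotes column space. As in \citet{cgy} and \citet{sund}, the theorem concerns $\widehat L_X$ up to a column permutation, so we take a permutation minimizing $M_T$. If $m=1$ then $M_T=0$, and we assume $m\ge2$.

\begin{assumption}\label{as:gap}
The least distance $\Delta$ between eigenvalues of two different blocks of $S_Y$ is positive.
\end{assumption}

\begin{assumption}\label{as:cov}
$\sum_k\|\gamma(k)\|<\infty$.
\end{assumption}

\begin{assumption}\label{as:kernel}
(a). $K$ is nonnegative, continuous on $[-\pi,\pi]$ and zero elsewhere, and $\int K=1$. (b). $h\to0$ and $Th\to\infty$ as $T\to\infty$.
\end{assumption}

Assumption \ref{as:gap} is the original one, and the other two are weaker than the originals. \citet{sund} also requires $\sum_k|k|\,\|\gamma(k)\|<\infty$, a nonsingular $f_X$, a symmetric Lipschitz kernel with conditions on its Fourier transform, and $Th^{9/2}\to0$, $Th^2\to\infty$.

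Conditions on second moments cannot by themselves control the fluctuations of a quadratic statistic; see Model 1 in Section \ref{sec:examples}. The original proof gets this control from Theorem 7.4.3 of \citet{brill}, which assumes a stationary series with summable cumulants of all orders. We make explicit the small part of that hypothesis that we use. Here $X_{a,t}$ is coordinate $a$ of $X_t$.

\begin{assumption}\label{as:four}
Fourth moments are finite, and
\[
\kappa=\max_{a,b}\ \sup_{s,t}\ \sum_{\sigma,\tau}\big|\cov(X_{a,s}X_{b,t},\,X_{a,\sigma}X_{b,\tau})\big|<\infty .
\]
\end{assumption}

The covariance in this sum equals
\[
\gamma_{aa}(s-\sigma)\gamma_{bb}(t-\tau)+\gamma_{ab}(s-\tau)\gamma_{ba}(t-\sigma)+\operatorname{cum}(X_{a,s},X_{b,t},X_{a,\sigma},X_{b,\tau}).
\]
The first two terms contribute at most $2(\sum_k\|\gamma(k)\|)^2$ to $\kappa$. Given Assumption \ref{as:cov}, Assumption \ref{as:four} therefore holds for every Gaussian series, and for every fourth-order stationary series whose fourth cumulants are absolutely summable over their three lags.

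\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:gap}, \ref{as:cov} and \ref{as:kernel} hold.
\begin{itemize}
\item[(a).] For all $T$ beyond a nonrandom threshold, $M_T\le 13\,\Delta^{-1}\|\widehat S_X-E\widehat S_X\|$.
\item[(b).] If Assumption \ref{as:four} also holds, then $EM_T^2=O(1/(Th))$. In particular,
\[
\max_{1\le i\le m}M\big(\C(A_i),\C(\widehat A_i)\big)=O_p\Big(\frac1{\sqrt{Th}}\Big).
\]
\end{itemize}
\end{theorem}

\noindent The proof is given in the Appendix.

\begin{remark}
No case reached by the original argument is lost. That argument starts from a moment bound giving $E\|\widehat S_X-S\|=O((Th)^{-1/2})$ for a nonrandom matrix $S$. Since $E\|\widehat S_X-E\widehat S_X\|\le2E\|\widehat S_X-S\|$, part (a) yields the $O_p$ rate whenever such a bound holds, with or without Assumption \ref{as:four}.
\end{remark}

\section{Examples}\label{sec:examples}

In both models $p=m=2$ and $A=I_2$, and all three assumptions printed in \citet{sund} hold. The kernel is any one allowed there.

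\medskip
\noindent\textbf{Model 1} (a condition beyond second moments is needed). Let $(Z_{1,t},Z_{2,t})$ be i.i.d.\ centered Gaussian vectors with variances $5$ and $2$ and covariance $2$. Let $\xi=\pm1$ be a single fair sign independent of them, and put $X_t=(Z_{1,t},\xi Z_{2,t})'$. This is a strictly stationary white noise with covariance matrix $\diag(5,2)$ and moments of all orders. Given $\xi$, it is a Gaussian white noise with covariance matrix
\[
\Sigma_\xi=\begin{pmatrix}5&2\xi\\2\xi&2\end{pmatrix}.
\]
The limits \eqref{eq:mean} and \eqref{eq:variance} in the Appendix do not use the block structure. Applied conditionally on $\xi$, they give $\widehat S_X\to F\Sigma_\xi/(4\pi^2)$ in probability for any admissible bandwidth. The matrix $\Sigma_\xi$ has simple eigenvalues $6$ and $1$, with eigenvectors $(2,\xi)'$ and $(1,-2\xi)'$. Hence $M_T\to1/\sqrt5$ in probability. The three printed assumptions alone thus do not imply consistency.

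\medskip
\noindent\textbf{Model 2} (the bias can exceed the rate). Take $F=1$, $\omega_1=\pi/2$ and $h=T^{-3/13}$. Let the coordinates of $X_t$ be independent Gaussian series with spectral densities $g$ and $2$, where
\[
g(\pi/2+x)=1+\sum_{n\ge1}n^{-5/2}\sin^2(nx).
\]
Then $\|\gamma(k)\|=O(|k|^{-5/2})$. Keeping only the terms $n\le1/|x|$ shows that $g(\pi/2+x)\ge1+c|x|^{3/2}$ for $|x|\le1$ and some $c>0$. Put $w_j=T^{-1}K_h(\pi/2-\lambda_j)$. Riemann sums for the Lipschitz kernel give $\sum_jw_j=(2\pi)^{-1}+O(1/(Th))$, and show that $h^{-3/2}\sum_jw_j|\lambda_j-\pi/2|^{3/2}$ has a positive limit. By the identity in \eqref{eq:mean} and $\sum_k|k|\,\|\gamma(k)\|<\infty$, there is $c_1>0$ such that, for large $T$,
\[
E(\widehat S_X)_{11}=\sum_jw_j\,g(\lambda_j)+O(1/T)\ \ge\ \frac{(S_X)_{11}}{2\pi}+c_1h^{3/2}.
\]
Now $h^{3/2}\sqrt{Th}=T^{1/26}$, so \eqref{eq:variance} gives $\sqrt{Th}\,\|\widehat S_X-S_X/(2\pi)\|\to\infty$ in probability. The intermediate bound of the original proof therefore fails, even after the factor $2\pi$ is corrected. Theorem \ref{thm:main}(b) still applies.

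\section{Concluding remarks}\label{sec:conclusion}

Smoothing over frequencies only reweights covariance matrices that share one block structure. The error in the latent subspaces is therefore governed by the variance of $\widehat S_X$, and the rate $(Th)^{-1/2}$ holds whenever $h\to0$ and $Th\to\infty$. This includes the choices $h=T^{-0.15}$ and $h=T^{-0.1}$ made in the numerical work of \citet{sund}, which violate the condition $Th^{9/2}\to0$. We have not considered the pairwise coherence tests used to choose the permutation from data, which are the subject of a separate theorem in that paper.

\section*{Appendix: Proofs}

\begin{lemmaA}
Let $B$ and $H$ be real symmetric $p\times p$ matrices. Suppose that $A'BA$ is block diagonal with block sizes $d_1,\dots,d_m$, and that eigenvalues of different blocks are at least $\delta>0$ apart. Then any orthonormal eigenbasis of $H$ can be arranged as $(\widehat A_1,\dots,\widehat A_m)$ so that $M\big(\C(A_i),\C(\widehat A_i)\big)\le2\|H-B\|/\delta$ for every $i$.
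\end{lemmaA}

\begin{proof}
Let $Hv_b=\nu_bv_b$ be the given eigenbasis. Choose an orthonormal eigenbasis $Bu_a=\mu_au_a$ with each $u_a$ in some $\C(A_i)$, and give $u_a$ the label $i$. Give $v_b$ the label of a $u_a$ whose eigenvalue is nearest to $\nu_b$. By the triangle inequality, $|\nu_b-\mu_a|\ge\delta/2$ whenever $u_a$ and $v_b$ have different labels. Put $c_{ab}=(u_a'v_b)^2$, and let $\varepsilon$ be the sum of $c_{ab}$ over all pairs with different labels. Since $u_a'(H-B)v_b=(\nu_b-\mu_a)u_a'v_b$,
\[
\|H-B\|^2=\sum_{a,b}(\nu_b-\mu_a)^2c_{ab}\ \ge\ \delta^2\varepsilon/4 .
\]
It remains to find an arrangement with $M^2\le\varepsilon$ for every block. If $\varepsilon\ge1$, any arrangement will do.

If $\varepsilon<1$, let $\widehat A_i$ consist of the $v_b$ with label $i$, and let $\theta_i=\tr(A_iA_i'\widehat A_i\widehat A_i')$. This is the sum of $c_{ab}$ over the pairs with both labels equal to $i$. Every row and column of $(c_{ab})$ sums to one, so both $d_i$ and the number of columns of $\widehat A_i$ lie in $[\theta_i,\theta_i+\varepsilon]$. Being integers, they are equal, and $M^2=(d_i-\theta_i)/d_i\le\varepsilon$.
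\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $w_j=T^{-1}\sum_lK_h(\omega_l-\lambda_j)\ge0$ and $q(k)=\sum_jw_j\cos(k\lambda_j)$. Then \eqref{eq:estimator} reads
\begin{equation}\label{eq:form}
\widehat S_X=\frac1{2\pi T}\sum_{s,t=1}^Tq(s-t)\,X_sX_t' .
\end{equation}

(a). For each $l$, the points $(\omega_l-\lambda_j)/h$ have spacing $2\pi/(Th)\to0$ and eventually extend beyond both ends of $[-\pi,\pi]$. Hence the Riemann sum $T^{-1}\sum_jK_h(\omega_l-\lambda_j)$ tends to $1/(2\pi)$. Its nonzero terms have $|\lambda_j-\omega_l|\le\pi h$, so $q(k)\to(2\pi)^{-1}\sum_l\cos(k\omega_l)$ for each fixed $k$. Also $|q(k)|\le q(0)=O(1)$. By Assumption \ref{as:cov} and dominated convergence,
\begin{equation}\label{eq:mean}
E\widehat S_X=\frac1{2\pi}\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)q(k)\,\gamma(k)\ \longrightarrow\ \frac{S_X}{2\pi}.
\end{equation}
By \eqref{eq:model}, $A'(E\widehat S_X)A$ is exactly block diagonal for every $T$. By continuity of eigenvalues, the least distance $\delta_T$ between eigenvalues of its different blocks tends to $\Delta/(2\pi)$. Apply Lemma A with $B=E\widehat S_X$ and $H=\widehat S_X$. Since $2/\delta_T\to4\pi/\Delta<13/\Delta$, part (a) follows.

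(b). Expand the variance of entry $(a,b)$ of \eqref{eq:form} as a sum of covariances, and use $2|q(s-t)q(\sigma-\tau)|\le q(s-t)^2+q(\sigma-\tau)^2$. Assumption \ref{as:four}, followed by Parseval's identity in $s$ for each fixed $t$, gives
\[
\var\big((\widehat S_X)_{ab}\big)\le\frac{\kappa}{(2\pi T)^2}\sum_{s,t=1}^Tq(s-t)^2
\le\frac{\kappa}{(2\pi T)^2}\sum_{s,t=1}^T\Big|\sum_jw_je^{\mathrm i(s-t)\lambda_j}\Big|^2
=\frac{\kappa}{4\pi^2}\sum_jw_j^2 .
\]
Finally, $0\le w_j\le F\sup K/(Th)$ and $\sum_jw_j=q(0)=O(1)$. Summing over the $p^2$ entries,
\begin{equation}\label{eq:variance}
E\|\widehat S_X-E\widehat S_X\|^2=O\Big(\frac1{Th}\Big).
\end{equation}
Part (a) now gives $EM_T^2=O(1/(Th))$, and Markov's inequality gives the rate in probability.
\end{proof}

\end{document}
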